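# Langevin Monte Carlo with memory for Gaussian targets: A waterbed perspective

Claude

*Autonomous unpublished manuscript*

***Abstract*— Yuan, Fan, Wang, Tao and Chen showed that the Euler discretizations of overdamped and underdamped Langevin dynamics sample a $d$-dimensional Gaussian with condition number $\kappa$ to accuracy $\epsilon$ in $\widetilde O(\kappa\sqrt d/\epsilon)$ steps. We determine how far this can be improved by changing the dynamics. We consider Euler discretizations of all Langevin dynamics with $n$ auxiliary Gaussian vectors and constant coefficients that act identically on all coordinates. For $\kappa\ge2$, small $\epsilon/\sqrt d$ and every $n$, we find the optimal worst-case mixing time on Gaussians, up to universal constants, in three error measures. In Wasserstein distance, for fixed $n$ and $\epsilon\le\sqrt{d/\kappa}$, the optimal dependence on $\kappa$ is $\kappa^{1/(4n+2)}$. With unrestricted $n$ it is $\log\kappa$. In relative entropy it is $\sqrt\kappa$ for every $n\ge1$. The lower bounds rest on a waterbed inequality for the covariance bias. Under Hessian-proportional gradient noise of unknown level, matching bounds hold for a class of linear time-invariant samplers that goes beyond the Euler scheme.**

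***Index Terms*— Linear systems, Lyapunov methods, Fundamental limitations, Sampling.**

## I. Introduction

Unadjusted Langevin algorithms draw approximate samples from $\nu\propto\exp(-f)$ by discretizing a diffusion that preserves $\nu$. Their cost comes from a conflict: long steps converge quickly, but leave a large bias. Yuan et al. [1] studied this conflict for Gaussian targets with tools from linear control. They traced the bias to the covariance dynamics and obtained the same complexity, $\widetilde O(\kappa\sqrt d/\epsilon)$, for Langevin Monte Carlo (LMC) and for the Euler form of kinetic Langevin Monte Carlo (KLMC). They left other parameters and algorithms for future work.

The factor $\sqrt d/\epsilon$ is necessary for LMC [2]. For Gaussians in Wasserstein distance, Perbost, Bach and Marion [3] recently obtained $\widetilde O(\kappa+\sqrt{\kappa d}/\epsilon)$ for both algorithms, with matching asymptotics for their tunings. They removed the dependence on $\kappa$ by using a diffusion model, which requires the scores of noised targets. Lower bounds for several further named schemes appear in [4].

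LMC and KLMC belong to a much larger family [5]. Add auxiliary vectors $V^1,\dots,V^n\in\mathbb R^d$ to the position $X$, and write $Z=(X,V)$ and $\mathcal H(Z)=f(X)+\|V\|^2/2$. Each real matrix $M$ of size $n+1$ with $M+M^T\succeq0$ defines a diffusion that preserves $\exp(-\mathcal H)$. With the stepsize absorbed into $M$, its Euler discretization is

$$Z_{k+1}=Z_k-(M\otimes\mathbb I)\nabla\mathcal H(Z_k)+\xi_k,\qquad \xi_k\overset{\rm iid}\sim\mathcal N(0,(M+M^T)\otimes\mathbb I).\tag{1}$$

We call (1), with $V_0\sim\mathcal N(0,\mathbb I)$, an *Euler sampler with memory $n$*. The underlying diffusions include Hessian-free high-resolution dynamics [6], higher-order Langevin dynamics [7] and generalized Langevin thermostats [8]. In this work we optimize over the whole family, in the following setting.

*Assumption 1:* The target is $\nu=\mathcal N(m_g,\Sigma_g)$ with $\alpha\mathbb I\preceq\Sigma_g^{-1}\preceq\beta\mathbb I$ and $\kappa=\beta/\alpha\ge2$. The sampler starts at $X_0=0$, and $m_g^T\Sigma_g^{-1}m_g\le d$. Its coefficients may depend on $\alpha,\beta,d,\epsilon$, but not otherwise on $\nu$. It is asymptotically stable for every such target.

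Let $m_k,\Sigma_k,\nu_k$ be the mean, covariance and law of $X_k$. We use the scale-invariant errors

$$\sqrt\alpha\|m_k-m_g\|+\alpha\|\Sigma_k-\Sigma_g\|_F,\qquad \sqrt\alpha\,W_2(\nu_k,\nu),\qquad \sqrt{\mathrm{KL}(\nu_k\|\nu)}.$$

The *mixing time* is the least $N$ such that the error is at most $\epsilon$ for all $k\ge N$ and all targets in Assumption 1.

**Main Contributions:** Let $E=\sqrt d/\epsilon$ exceed a universal constant, and put $K=\sqrt\kappa+\kappa/E$. Theorem 3 shows that the least mixing time of an Euler sampler with memory at most $n$ is $\Theta(\tau_n\log(\sqrt d/\epsilon))$, where $\tau_n$ is given in Table I.

**Table I: The value of $\tau_n$**

| Error | $n=0$ | $n\ge1$ |
|---|---|---|
| Frobenius | $\kappa+E$ | $\sqrt\kappa+E$ |
| Wasserstein | $\kappa+\sqrt\kappa\,E$ | $\sqrt\kappa+E\min_{1\le j\le n}(j+1)K^{1/(2j+1)}$ |
| KL | $\kappa E$ | $\sqrt\kappa\,E$ |

For $\epsilon\le\sqrt{d/\kappa}$, successive auxiliary vectors thus reduce the factor $\kappa^{1/2}$ of [3] to $\kappa^{1/6},\kappa^{1/10},\dots$, and finally to $\log\kappa$. Each step uses one gradient of $f$, and none of these factors can be improved within (1). The main tool is Theorem 1. At a given convergence rate, a harmonic mean of the bias over the curvatures cannot be smaller than that of LMC by more than a constant factor. Memory helps by moving the bias between curvatures.

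With exact gradients the restriction to (1) matters, since some other integrators have no position bias on Gaussians [9]. Theorem 4 shows that under Hessian-proportional gradient noise of unknown level, the same table, with $E$ rescaled, governs a class that contains such integrators. Its Wasserstein case assumes $\epsilon\le\sqrt{d/\kappa}$.

**Notation:** The constants in $O,\Theta,\lesssim,\gtrsim$ are universal. In particular, they do not depend on $n$. We write $e_1$ for the first coordinate vector and $\langle\cdot\rangle$ for the average over the unit circle. Rescaling $X$, we take $\alpha=1$ and $\beta=\kappa$ from now on.

## II. Sampling via linear feedback

In this section we establish constraints on all samplers of the form

$$Z_{k+1}=(A_0\otimes\mathbb I)Z_k-g\otimes\nabla f(X_k)+\xi_k,\qquad A_0e_1=e_1.\tag{2}$$

Here $g\in\mathbb R^{n+1}$, the $\xi_k$ are iid $\mathcal N(0,\Xi\otimes\mathbb I)$, and $V_0\sim\mathcal N(0,\Xi_0\otimes\mathbb I)$, with arbitrary $\Xi,\Xi_0\succeq0$. The condition on $A_0$ expresses translation equivariance. We call (2) a *linear sampler with memory $n$*. Its output is the point $X_k$ at which the gradient is evaluated. Examples are (1), the exponential integrator [1, (20)] and the Leimkuhler–Matthews scheme [9].

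### A. Mean and covariance dynamics

The system decouples in an eigenbasis of $\Sigma_g^{-1}$. For the eigenvalue $\lambda\in[1,\kappa]$, its state matrix is $A_\lambda=A_0-\lambda ge_1^T$, which has spectral radius less than one. Define

$$q_k(\lambda)=e_1^TA_\lambda^ke_1,\qquad J(\lambda)=\sum_{k\ge0}(q_k-q_{k+1})^2>0.$$

Then $m_k-m_g=-q_k(\Sigma_g^{-1})m_g$. Denote by $v_k(\lambda)/\lambda$ the variance of $X_k$ in this eigendirection, so that the correct value of $v_k$ is one.

For (1), let $M_\lambda=\Lambda M\Lambda$ with $\Lambda=\mathrm{diag}(\sqrt\lambda,1,\dots,1)$. The covariance $C_k$ of the state multiplied by $\Lambda$ satisfies $C_0=\mathbb I-e_1e_1^T$ and

$$C_{k+1}-\mathbb I=(\mathbb I-M_\lambda)(C_k-\mathbb I)(\mathbb I-M_\lambda)^T+M_\lambda M_\lambda^T.$$

Let $w_k=(\mathbb I-M_\lambda^T)^ke_1$, whose first entry is $q_k$. Taking the $(1,1)$ entry gives

$$v_k=1-q_k^2+\sum_{i<k}\|w_{i+1}-w_i\|^2,\qquad b(\lambda):=v_\infty-1\ge J(\lambda).\tag{3}$$

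Hence the relative covariance bias $b$ is at least the quadratic variation of the mean response.

Next write $D_\lambda(z)=\det(\mathbb I-zA_\lambda)=P(z)+\lambda Q(z)$. The polynomials $P,Q$ have degree at most $n+1$, and $P(1)=Q(0)=0$. By stability, $D_\lambda$ has no zero in the closed unit disc. Put $F=P/Q$. Since $\lambda g=(\mathbb I-A_\lambda)e_1$, the complementary sensitivity function $T_\lambda(z)=\lambda z\,e_1^T(\mathbb I-zA_\lambda)^{-1}g$ satisfies

$$T_\lambda=\frac{\lambda Q}{D_\lambda}=\frac{\lambda}{\lambda+F}=1-(1-z)\sum_{k\ge0}q_kz^k,\qquad J=\langle|T_\lambda|^2\rangle.\tag{4}$$

For $1<\lambda\le\kappa$, the ratio $D_1/D_\lambda$ avoids $(-\infty,0]$ on the closed disc, because every convex combination of $D_1$ and $D_\lambda$ is zero-free there. Its principal square root is therefore analytic with positive real part. This observation is borrowed from the gain margin problem [10], which was applied to optimization in [11].

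### B. A waterbed inequality

We first turn settling of the mean into a bound on $F$ at one point.

*Lemma 1:* There are universal constants $\Delta_0\in(0,1)$ and $B\ge1$ with the following property. If

$$|q_k(\lambda)|\le\Delta\le\Delta_0\quad\text{for all }k\ge N,\ \lambda\in[1,2],\tag{5}$$

then $|F(x)|\le B$ for some $x\in(0,1)$ with $1-x\gtrsim\log(1/\Delta)/N$.

*Proof:* Let $p_\lambda(z)=1-(1-z)\sum_{k<N}q_kz^k$ and $S(z)=|1-z|/(1-|z|)\ge1$. Then $|T_\lambda-p_\lambda|\le\Delta S$ in the open disc.

We begin with a growth bound for $\lambda\in[4/3,5/3]$. Put $\psi=(D_1/D_2)^{1/2}$ and $\chi=((2-\lambda)\psi+(\lambda-1)/\psi)^{-1}$. The function $\chi$ has positive real part, is at most $3/2$ at real points, and satisfies

$$\chi^2=\frac{D_1D_2}{D_\lambda^2}=\Big(1-\frac{\lambda-1}\lambda T_\lambda\Big)\Big(1+\frac{2-\lambda}\lambda T_\lambda\Big).$$

Thus $|T_\lambda|\le5+5|\chi|$. The Schwarz–Pick lemma, centered at $x=|z|$, gives

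$$|\chi(z)|\le4\chi(x)\frac{|1-xz|^2}{(1-x^2)^2}\le6S(z)^2.$$

Hence $|p_\lambda|\le36S^2$.

Let $0<t\le1/4$ and $z_0=1-2t$. On $|z|=1-t$ we have $S\le3|z-z_0|/t$. Applying the maximum principle to $p_\lambda(z)z^{-N}(z-z_0)^{-2}$ outside this circle yields

$$|p_\lambda(z)|\le36\cdot81\Big(\frac{1+t}{1-t}\Big)^N\lesssim e^{3Nt}\qquad\text{for }|z-1|\le t.\tag{6}$$

Now take $j\ge1$ and $\lambda_i=4/3+i/(3j)$ for $0\le i\le j$. Partial fractions in $F$ give

$$\prod_iT_{\lambda_i}=\sum_ia_iT_{\lambda_i},\qquad a_i=\prod_{l\ne i}\frac{\lambda_l}{\lambda_l-\lambda_i}.$$

Here $\sum a_i=1$ and $\sum|a_i|\le(10j)^j/j!\le28^j$. The product vanishes to order at least $j+1$ at zero, so (4) implies $\sum_ia_iq_j(\lambda_i)=1$. The choice $j=N$ shows that $28^N\Delta\ge1$. Therefore $N\ge L/4$, where $L=\log(1/\Delta)$.

Choose instead $j=\lfloor cL\rfloor$ with a small universal $c\le1/16$, and let $t=j/N\le1/4$. For small $\Delta_0$ we have $j\ge1$. The polynomial $p=\sum a_ip_{\lambda_i}$ satisfies $p(1)=1$. By (6), $|p|\le C_1^j$ on $|z-1|\le t$.

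Let $H$ be the maximum of $|p|$ on the slit $[1-t,1-t/2]$, attained at $x$. The two-constants theorem [12] states that $|p(1)|\le H^\varpi(C_1^j)^{1-\varpi}$, where $\varpi\in(0,1)$ is the harmonic measure of the slit seen from the center of this disc. By scaling, $\varpi$ is universal. So $H\ge C_2^{-j}$, with a universal $C_2\ge1$ independent of $c$.

Fix $c$ so that $(28C_2)^j\le\Delta^{-1/2}$, and take $\Delta_0\le1/4$. Since $S(x)=1$,

$$\prod_i|T_{\lambda_i}(x)|\ge C_2^{-j}-28^j\Delta\ge\tfrac12C_2^{-j}.$$

Some factor is therefore at least $1/(2C_2)$, which bounds $|F(x)|$ by (4). Finally, $1-x\ge j/(2N)\gtrsim L/N$. ∎

Let $\mathrm d\mu=\mathrm d\lambda/(\pi\sqrt{(\lambda-1)(\kappa-\lambda)})$ be the arcsine law on $[1,\kappa]$.

**Theorem 1 (Waterbed inequality for linear samplers)** *Under Assumption 1, every linear sampler satisfying* (5)*, whatever its memory, obeys*

$$\int_1^\kappa\Big(1+\frac1{J(\lambda)}\Big)\mathrm d\mu(\lambda)\lesssim\frac{N}{\sqrt\kappa\,\log(1/\Delta)}.\tag{7}$$

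*In particular, if all $A_\lambda$ have spectral radius at most $r<1$, the integral is $O(1/(\sqrt\kappa(1-r)))$. For Euler samplers the same bounds hold with $b$ in place of $J$.*

*Proof:* Let $\phi=(D_1/D_\kappa)^{1/2}=\phi_1+\mathrm i\phi_2$, so that $\phi_1>0$ and $\phi(0)=1$. Away from the zeros of $Q$, we have $F+\kappa=(\kappa-1)/(1-\phi^2)$. The Cauchy transform of the arcsine law is

$$\int\frac{\mathrm d\mu}{\lambda+F}=\frac1{(F+\kappa)\phi}=\frac{\phi^{-1}-\phi}{\kappa-1}.$$

Take imaginary parts and multiply by $-\Im F$. With $\varrho=|\phi|^2$, this gives

$$\int\frac{(\Im F)^2}{|\lambda+F|^2}\mathrm d\mu=2\phi_1\,\frac{1+\varrho}{\varrho}\,\frac{\phi_2^2}{(1-\varrho)^2+4\phi_2^2}\le2\phi_1.\tag{8}$$

Indeed, $\phi_2^2\le\varrho$, so the last fraction is at most $\varrho/(1+\varrho)^2$.

Since $T_\lambda$ has real coefficients and vanishes at zero, expansion in sines gives $T_\lambda(x)=2\langle\Im T_\lambda\cdot\Im[(1-xz)^{-1}]\rangle$ for $0<x<1$. Also $|\Im T_\lambda|=|T_\lambda||\Im F|/|\lambda+F|$. By the Cauchy–Schwarz inequality,

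$$T_\lambda(x)^2\le4J(\lambda)\Big\langle\frac{(\Im F)^2}{|\lambda+F|^2\,|1-xz|^2}\Big\rangle.$$

Divide by $J$, integrate in $\lambda$, and use (8) and the Poisson formula:

$$\int\frac{T_\lambda(x)^2}{J(\lambda)}\mathrm d\mu\le8\Big\langle\frac{\phi_1}{|1-xz|^2}\Big\rangle=\frac{8\phi(x)}{1-x^2}.\tag{9}$$

Take $x$ from Lemma 1. Then $|T_\lambda(x)|\ge1/(1+B)$ for all $\lambda\in[1,\kappa]$. If $\kappa\ge2B$, we have $\phi(x)^2\le2(B+1)/\kappa$. Harnack's inequality gives $1\le2\phi(x)/(1-x)$, and together with (9) this proves (7). If $\kappa<2B$, then (7) follows directly from $T_\lambda(x)^2\le J/(1-x^2)$.

For $r<r'<1$, compactness gives $|q_k|\le C'(r')^k$ uniformly in $\lambda$, with some finite $C'$. Apply (7) with $\Delta=C'(r')^N$, and let $N\to\infty$ and then $r'\to r$. The last claim follows from (3). ∎

*Remark 1:* For LMC with stepsize $\eta\le1/\kappa$, one has $b=J=\eta\lambda/(2-\eta\lambda)$, and the integral equals $2/(\sqrt\kappa(1-r))$. Thus LMC already attains the bound up to a constant. The inequality is in the spirit of Bode's integrals [13], but it integrates over the loop gain rather than the frequency. Trade-offs between rate and noise amplification for momentum methods were studied in [14], [15]. Theorem 1 allows any memory and constrains the whole profile $\lambda\mapsto J(\lambda)$.

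### C. Finite memory

The memory limits the shapes that this profile can take. Define $R(\lambda)=\lambda(1+1/J(\lambda))$.

*Lemma 2:* For a linear sampler with memory $n$, the function $R$ is a ratio of real polynomials of degree at most $n$.

*Proof:* Write $U^*(z)=U(1/z)$. Consider the equation

$$D_\lambda Y^*+D_\lambda^*Y-\tfrac y2(PQ^*+P^*Q)=PP^*.\tag{10}$$

The unknowns are $y\in\mathbb R$ and a real polynomial $Y$ of degree at most $n+1$ with $Y(0)=Y(1)=0$. Both sides are Laurent polynomials of degree at most $n+1$ that are fixed by $*$ and vanish at one. Hence (10) is a square linear system of size $n+1$.

With $\hat Y=Y-yQ/2$, the left side equals $D_\lambda\hat Y^*+D_\lambda^*\hat Y+\lambda yQQ^*$. Divide it by $D_\lambda D_\lambda^*$ and average over the circle. Since $\hat Y/D_\lambda$ is analytic in the disc and vanishes at zero, the result is $yJ/\lambda$.

A solution of the homogeneous system therefore has $y=0$. It then has $\Re(Y/D_\lambda)=0$ on the circle, so $Y=0$. Thus the system is nonsingular. The same operation on the right side of (10) gives $\langle|1-T_\lambda|^2\rangle=1+J$, so the solution has $y=R(\lambda)$.

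Only the $n$ columns belonging to $Y$ depend on $\lambda$, and they are affine in $\lambda$. Cramer's rule completes the proof. ∎

We are led to rational approximation of $\sqrt\lambda$, a problem of Zolotarev. The next lemma adapts de la Vallée Poussin's alternation argument [16] to an integral constraint.

*Lemma 3:* Let $\rho(t)=e^{-t}U(e^{2t})$, where $U$ is a ratio of real polynomials of degree at most $n$ with no pole in $[1,e^{2\ell}]$. Suppose that $\rho\ge1$ on $[0,\ell]$ and $\rho(\ell)\ge e^{\ell'}$, where $0\le\ell'\le\ell$. Then

$$I:=\max\Big\{\int_0^\ell\rho\,\mathrm dt,\ e^{\ell'}\Big\}\gtrsim\min_{0\le j\le n}(j+1)e^{(\ell+\ell')/(2j+1)}.$$

*Proof:* We have $I\ge\max\{\ell,1\}$. If $I<n+1$, the term $j=\lfloor I\rfloor$ is at most $2e^2I$. Otherwise put $H=I/(n+1)\ge1$, $a=\log(7H)$ and $\ell''=\min\{\ell',a\}$. We claim that

$$\ell+\ell''\le(2n+1)a+n+1.\tag{11}$$

Since $\ell'-\ell''\le\log(n+1)\le n$, this gives $\ell+\ell'\le(2n+1)(a+1)$, which proves the lemma with $j=n$.

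Suppose that (11) fails. The set where $\rho>H$ has measure at most $n+1$. Let $p_0$ be the first point where $\rho\le H$, and let $p_i$ be the first such point at or after $p_{i-1}+2a$. The skipped intervals have total length at most $n+1$. Hence $p_0,\dots,p_n$ exist, and

$$p_n\le2an+n+1<\ell+\ell''-a\le\ell.$$

Set $t_i=(p_{i-1}+p_i)/2$ and

$$\rho_*(t)=3He^{p_0-t}\prod_{i=1}^n\frac{1+e^{2(t-t_i)}}{1+e^{2(t-p_i)}}.$$

Use $\log(1+e^{2y})=2\max\{y,0\}+\log(1+e^{-2|y|})$. For $t\ge p_0$, the piecewise linear part of $\log(\rho_*/(3H))$ is $-\min_i|t-p_i|$. The remainders form one alternating sum with decreasing terms on each side of $t$. The two leading terms have opposite signs, so the total has absolute value at most $\log2$. It follows that

$$\rho_*(p_i)\ge\tfrac32H>\rho(p_i),\qquad\rho_*(t_i)\le\tfrac67<\rho(t_i),\qquad\rho_*(\ell)\le\tfrac67e^{\ell''}<\rho(\ell).$$

Thus $e^t(\rho_*-\rho)$ changes sign at least $2n+1$ times. It is a rational function of $e^{2t}$ whose numerator has degree at most $2n$, a contradiction. ∎

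## III. Sampling via Langevin with memory

In this section we construct Euler samplers that meet these constraints, and then determine the optimal complexity.

### A. Langevin Monte Carlo with several momenta

Let $n\ge1$ and $0<h\le\Gamma$. Set

$$s=(\Gamma/h)^{1/(2n)},\quad\gamma_j=hs^{2(j-1)},\quad a=h^2/\Gamma,\quad u_1=h^2,\quad u_j=h^2/n\ \ (j\ge2).$$

With independent standard Gaussian vectors $\xi_k^j$, consider

$$\begin{aligned}X_{k+1}&=X_k-a\nabla f(X_k)+\textstyle\sum_j\sqrt{u_j}\,V_k^j+\sqrt{2a}\,\xi_k^0,\\ V_{k+1}^j&=(1-\gamma_j)V_k^j-\sqrt{u_j}\,\nabla f(X_k)+\sqrt{2\gamma_j}\,\xi_k^j.\end{aligned}\tag{12}$$

This is an instance of (1). For $n=1$ it discretizes the dynamics of [6]. The idea of covering a wide range of frequencies with several auxiliary momenta comes from [8], where the parameters are fitted numerically to reduce correlation times.

**Theorem 2 (Convergence rate and bias with several momenta)** *There is a universal $c_0>0$ such that, if $\Gamma\le c_0$ and $a\kappa\le c_0$, then* (12) *is stable for all $\lambda\in[1,\kappa]$, and*

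$$q_k(\lambda)^2\le3(1-h/15)^k,\qquad b(\lambda)\le9a\lambda+108\min\{h\lambda,\ nsh\sqrt\lambda,\ \Gamma\}.$$

*Proof:* Put $\bar a=a\lambda$, $\omega_j=\sqrt{\lambda u_j}$ and $\omega=\omega_1=h\sqrt\lambda$. Then $\omega^2=\Gamma\bar a\le c_0^2$ and $\sum\omega_j^2\le2\omega^2$. Write $w=(x,-y)$, and let $\partial$ be the forward difference in $k$. The recursion for $w_k$ in (3) becomes

$$\partial x=-\bar ax+p,\qquad\partial y_j=-\omega_jx-\gamma_jy_j,\qquad p=\textstyle\sum_j\omega_jy_j.\tag{13}$$

We first bound the rate. Let $\mathcal D=\bar ax^2+\sum\gamma_jy_j^2$. Each of $\omega|x|$, $\bar a|x|$ and $\|\partial y\|$ is $O(\sqrt{c_0\mathcal D})$. Writing $\approx$ for equality up to $O(\sqrt{c_0})(\mathcal D+p^2)$, we obtain

$$\begin{aligned}\partial\|w\|^2&=-2\mathcal D+\|\partial w\|^2\approx-2\mathcal D+p^2,\\ \partial(xp)&=p\,\partial x+(x+\partial x)\textstyle\sum_j\omega_j\partial y_j\approx p^2,\\ \tfrac h\omega\partial(xy_1)&\approx-hx^2+\tfrac h\omega(p-\bar ax-hx)y_1\le-\tfrac h2x^2+\tfrac52\mathcal D.\end{aligned}$$

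The last inequality uses $h\le\omega$ and $h\le\gamma_j\le\Gamma$, which give

$$\tfrac h\omega|py_1|\le\sqrt2\,\mathcal D,\qquad\tfrac h\omega\bar a|xy_1|\le\sqrt{h\bar a}\,|xy_1|\le\tfrac12\mathcal D,\qquad\tfrac{h^2}\omega|xy_1|\le\tfrac h2x^2+\tfrac12\mathcal D.$$

For small $c_0$, the Lyapunov function $\Phi=\|w\|^2-2xp+\frac h{5\omega}xy_1$ therefore satisfies

$$\tfrac12\|w\|^2\le\Phi\le\tfrac32\|w\|^2,\qquad\partial\Phi\le-\mathcal D-\tfrac h{10}x^2\le-\tfrac h{15}\Phi.$$

This holds for every initial vector, so it proves stability and the rate.

We next bound the bias. Now $x_0=1$ and $y_0=0$. Let $(\cdot,\cdot)$ and $|\cdot|_2$ denote the inner product and norm of sequences in $k$, so that $b=|\partial x|_2^2+\sum|\partial y_j|_2^2$. Summing the identity for $\partial\|w\|^2$ gives

$$2\bar a|x|_2^2+2\textstyle\sum_j\gamma_j|y_j|_2^2=1+b.\tag{14}$$

Telescoping also gives $2(y_j,\partial y_j)=-|\partial y_j|_2^2$ and $2(x,\partial x)=-1-|\partial x|_2^2$. Hence (13) implies

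$$\omega_j^2|x|_2^2=(1-\gamma_j)|\partial y_j|_2^2+\gamma_j^2|y_j|_2^2,$$

so $|\partial y_j|_2\le\sqrt2\,\omega_j|x|_2$. Pair the first equation of (13) with $\partial x$ and sum by parts:

$$|\partial x|_2^2\le\tfrac{\bar a}2(1+|\partial x|_2^2)+\textstyle\sum_j\omega_j|x|_2|\partial y_j|_2.$$

It follows that $|\partial x|_2^2\le\bar a+4\omega^2|x|_2^2$ and $b\le\bar a+8\omega^2|x|_2^2$. If $\omega^2|x|_2^2\le\bar a$, then $b\le9\bar a$ and we are done.

Otherwise $|\partial x|_2\le\sqrt5\,\omega|x|_2$ and $b\le9\omega^2|x|_2^2$. Pairing the second equation of (13) with $x$ and summing by parts gives $\omega_j|x|_2^2\le(|\partial x|_2+\gamma_j|x|_2)|y_j|_2$. Thus

$$|y_j|_2^2\ge\frac{\omega_j^2|x|_2^2}{6(\omega^2+\gamma_j^2)}.$$

Define the effective damping $G=\bar a+\sum_j\omega_j^2\gamma_j/(\omega^2+\gamma_j^2)$. By (14), $G|x|_2^2/3\le1+9\omega^2|x|_2^2$. Since $\omega^2\le c_0G$, taking $c_0\le1/54$ yields $|x|_2^2\le6/G$ and $b\le54\omega^2/G$.

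It remains to bound $G$ from below. Its first term is $\omega^2/\Gamma$, and the term $j=1$ is at least $h/2$. If $\omega\ge\Gamma/s$, then $\bar a\ge\omega/s$. Otherwise $\gamma_j/s\le\omega\le\gamma_js$ for some $j$, and the $j$-th term is at least $\omega/(2ns)$. Hence $G\ge\frac12\max\{h,\omega/(ns),\omega^2/\Gamma\}$, which proves the bound on $b$. ∎

### B. Optimal complexity

**Theorem 3 (Optimal mixing time of Euler samplers for Gaussian distributions)** *There is a universal $\delta_0>0$ with the following property. Under Assumption 1, let $n\ge0$, $0<\epsilon\le\delta_0\sqrt d$ and $E=\sqrt d/\epsilon$. For each of the three errors, the least mixing time of an Euler sampler with memory at most $n$ is*

$$\Theta\big(\tau_n\log(\sqrt d/\epsilon)\big),$$

*with $\tau_n$ as in Table I.*

*Proof:* Let $\delta=\epsilon/\sqrt d$. Set $\theta=1,\frac12,0$ for the Frobenius, Wasserstein and KL errors, respectively.

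*Lower bound.* Let the mixing time be $N$, and put $\tau=N/\log(1/\delta)$. The targets with $\Sigma_g^{-1}=\lambda\mathbb I$, $\lambda\in[1,2]$ and $\|m_g\|^2=d/2$ show that (5) holds with $\Delta=2\delta$. Since $\mathrm d\mu\ge\mathrm d\lambda/(\pi\sqrt{\lambda\kappa})$, Theorem 1 gives

$$\int_1^\kappa R(\lambda)\lambda^{-3/2}\,\mathrm d\lambda\lesssim\tau.\tag{15}$$

Next take the target $\mathcal N(0,\mathbb I/\lambda)$ and let $k\to\infty$. For $v=v_\infty(\lambda)$, the three error requirements read

$$|v-1|\le\delta\lambda,\qquad|\sqrt v-1|\le\delta\sqrt\lambda,\qquad v-1-\log v\le2\delta^2.$$

They imply

$$|v-1|\le3\delta\lambda^\theta,\tag{16}$$

provided that $\delta\sqrt\lambda\le1$ in the Wasserstein case. By (3),

$$R(\lambda)\ge\max\{\lambda,\ E\lambda^{1-\theta}/6\}\qquad(1\le\lambda\le\kappa).\tag{17}$$

In the excluded case $\sqrt\lambda>E$, this follows from $R\ge\lambda$.

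Together, (15) and (17) give $\tau\gtrsim\sqrt\kappa+E$ for all three errors, and $\tau\gtrsim\sqrt\kappa E$ for KL. If $n=0$, then $R$ is constant by Lemma 2. In that case $\tau\gtrsim R(\kappa)\gtrsim\kappa+E\kappa^{1-\theta}$.

For the remaining entry, apply Lemma 3 to $U=6R/E$, with $e^\ell=\sqrt\kappa$ and $e^{\ell'}=\max\{1,\sqrt\kappa/E\}$. By (15) and $\tau\gtrsim\sqrt\kappa+E$, we have $I\lesssim\tau/E$. Also $e^{\ell+\ell'}\ge K/2$. The term $j=0$ of the minimum is at least half the term $j=1$, so $\tau\gtrsim\tau_n$.

*Upper bound.* Let $h=c/\tau_n$ with a small universal $c$. We choose a sampler for which $q_k^2\le3(1-h/15)^k$ and $b(\lambda)\le117c\lambda^\theta/E$.

For $n=0$, take LMC with stepsize $h$, which has $b\le h\lambda$. For $n\ge1$ and the Frobenius or KL error, take (12) with one momentum and $\Gamma=h\sqrt\kappa$. Then $a\kappa=\Gamma\le c$, and Theorem 2 gives $b\le117h\min\{\lambda,\sqrt\kappa\}$.

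For the Wasserstein error, take (12) with $j$ momenta, where $j$ attains the minimum in Table I. Set $\Gamma=h\max\{1,EK/\tau_n\}$. Since $EK=\sqrt\kappa(E+\sqrt\kappa)\le\tau_n^2$, we have $\Gamma\le c$. Moreover $a\le c/(EK)$, so $a\kappa\le c$ and $a\lambda\le c\sqrt\lambda/E$. Finally, $\tau_n\ge EK^{1/(2j+1)}$ gives $s\le K^{1/(2j+1)}$, and so $jsh\le c/E$. Theorem 2 now gives the required bound.

In every case, for $k\ge C\tau_n\log(1/\delta)$ with a large universal $C$, equation (3) yields

$$|q_k(\lambda)|\le\delta/8,\qquad|v_k(\lambda)-1|\le\delta\lambda^\theta/2.\tag{18}$$

The first inequality gives $\|\Sigma_g^{-1/2}(m_k-m_g)\|\le\epsilon/8$. The squared covariance parts of the three errors are the sums, over the $d$ eigenvalues, of

$$(v_k-1)^2/\lambda^2,\qquad(\sqrt{v_k}-1)^2/\lambda,\qquad(v_k-1-\log v_k)/2.$$

By (18), the relevant sum is at most $\epsilon^2/4$. Hence the error is at most $\epsilon$. ∎

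We now allow every linear sampler, but replace $\nabla f(X_k)$ by

$$\nabla f(X_k)+\varsigma\,\Sigma_g^{-1/2}\zeta_k,\qquad\zeta_k\overset{\rm iid}\sim\mathcal N(0,\mathbb I),\tag{19}$$

with $\zeta_k$ independent of the sampler's own noise. Noise covariance proportional to the Hessian is a common model of minibatch gradients in well-specified statistical problems [17]. The level $\varsigma\in[0,\sigma]$ is unknown. The coefficients may depend on $\sigma$, and the mixing time is the worst case over $\varsigma$.

**Theorem 4 (Optimal mixing time of linear samplers with noisy gradients)** *Under Assumption 1 and* (19)*, let $n\ge0$, $\sigma\ge1$ and $0<\epsilon\le\delta_0\sqrt d$. For the Wasserstein error, assume also that $\epsilon\le\sqrt{d/\kappa}$. Then the least mixing time of a linear sampler* (2) *with memory at most $n$ is $\Theta(\tau_n\log(\sqrt d/\epsilon))$, where Table I is evaluated at $E=\sigma^2\sqrt d/\epsilon$. An Euler sampler attains this order.*

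*Proof:* The gradient noise leaves the mean unchanged, so (15) still holds. Since $\lambda g=(\mathbb I-A_\lambda)e_1$, the noise increases $v_k$ by exactly $\varsigma^2\sum_{i<k}(q_i-q_{i+1})^2$. Applying (16) at $\varsigma=0$ and at $\varsigma=\sigma$ gives $\sigma^2J\le6\delta\lambda^\theta$. This proves (17) with the new $E$, and the rest of the lower bound is unchanged.

For the upper bound, use the samplers from the proof of Theorem 3 with the new $E$. By (3), $|v_k-1|\le q_k^2+2\sigma^2b$. Hence (18) holds when $c$ is small. ∎

### C. Example

Consider one momentum, exact gradients and the Wasserstein error, with $\epsilon\le\min\{\delta_0,\kappa^{-1/2}\}\sqrt d$. The parameters above satisfy $h=\Theta(\kappa^{-1/6}\epsilon/\sqrt d)$ and $a=\Theta(\kappa^{-1/3}h)$. The mixing time is

$$\Theta\Big(\kappa^{1/6}\,\frac{\sqrt d}\epsilon\log\frac{\sqrt d}\epsilon\Big).$$

This improves the bound of [3] by a factor $\kappa^{1/3}$, on the same state space as KLMC.

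The improvement cannot be obtained by tuning KLMC. Take the scheme [1, (22)] with any stable positive parameters $\gamma,u,\eta$. Put $\bar\gamma=\gamma\eta$, $\varphi=u\eta/\gamma$ and $y=\bar\gamma\varphi\lambda$. Then $F(z)=t(t+\bar\gamma)/(\bar\gamma\varphi)$ with $t=1/z-1$, so $F(x)\ge(1-x)/\varphi$ on $(0,1)$. With $\tau$ as in the proof of Theorem 3, Lemma 1 gives $1/\varphi\lesssim\tau$.

The variance formula for a stable second-order recursion gives

$$J=\frac{y(2-\bar\gamma+y)}{(\bar\gamma-y)(4-2\bar\gamma+y)}\ge\frac{\varphi\lambda}{2(1-\varphi\lambda)}.$$

Thus $R(\kappa)\le2/\varphi\lesssim\tau$. By (17), this form of KLMC obeys the lower bounds of the column $n=0$, in all three errors and for every constant choice of its parameters.

## IV. Conclusion

We determined the optimal Gaussian mixing time of Euler-discretized Langevin dynamics as a function of memory. The waterbed inequality limits how much bias can be removed, and the degree of a rational function limits how well the bias can be distributed over the curvatures. One auxiliary vector suffices for the Frobenius and KL errors. At high accuracy in Wasserstein distance, each additional vector lowers the exponent of $\kappa$, until a factor $\log\kappa$ remains.

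The lower bounds carry over to any class of targets that contains these Gaussians, while the upper bounds are proved only for Gaussians. Time-varying coefficients, coefficients that couple coordinates, and outputs other than the query point lie outside our model.

## References

[1] B. Yuan, J. Fan, Y. Wang, M. Tao, and Y. Chen, "Markov chain Monte Carlo for Gaussian: A linear control perspective," *IEEE Control Systems Letters*, 2023.

[2] R. Li, H. Zha, and M. Tao, "Sqrt(d) dimension dependence of Langevin Monte Carlo," in *International Conference on Learning Representations*, 2022.

[3] A. Perbost, F. Bach, and P. Marion, "Diffusion removes Langevin's conditioning dependence: A sharp Gaussian analysis," arXiv:2610.12052, 2026.

[4] F. Chen, S. Chewi, J. Lu, and M. S. Zhang, "Sharp dimensional analysis of midpoint methods for Langevin sampling," arXiv:2610.06308, 2026.

[5] Y.-A. Ma, T. Chen, and E. B. Fox, "A complete recipe for stochastic gradient MCMC," in *Advances in Neural Information Processing Systems*, 2015.

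[6] R. Li, H. Zha, and M. Tao, "Hessian-free high-resolution Nesterov acceleration for sampling," in *International Conference on Machine Learning*, 2022.

[7] W. Mou, Y.-A. Ma, M. J. Wainwright, P. L. Bartlett, and M. I. Jordan, "High-order Langevin diffusion yields an accelerated MCMC algorithm," *Journal of Machine Learning Research*, vol. 22, 2021.

[8] M. Ceriotti, G. Bussi, and M. Parrinello, "Colored-noise thermostats à la carte," *Journal of Chemical Theory and Computation*, vol. 6, 2010.

[9] B. Leimkuhler and C. Matthews, "Rational construction of stochastic numerical methods for molecular sampling," *Applied Mathematics Research eXpress*, 2013.

[10] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *International Journal of Control*, vol. 32, 1980.

[11] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, vol. 155, 2023.

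[12] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[13] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[14] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms," arXiv:2209.11920, 2022.

[15] B. Van Scoy and L. Lessard, "The speed-robustness trade-off for first-order methods with additive gradient noise," arXiv:2109.05059, 2021.

[16] N. I. Achieser, *Theory of Approximation*. Ungar, 1956.

[17] S. Mandt, M. D. Hoffman, and D. M. Blei, "Stochastic gradient descent as approximate Bayesian inference," *Journal of Machine Learning Research*, vol. 18, 2017.
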